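\documentclass[11pt]{amsart}
\usepackage{amsmath,amsfonts,amssymb}
\newcommand{\e}{\mathrm{e}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\DeclareMathOperator{\arccosh}{arccosh}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\inte}{int}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{ex}{Example}
\newtheorem{rem}{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[Optimal accuracy of $L^p$-norm approximations]
{The optimal accuracy of $L^p$-norm approximations in convex optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Lasserre and Zeron approximate the maximum of $f$ by $\ln\Vert\e^f\Vert_{L^p}$. We determine how accurately the maximum of a concave function of $n\geq3$ variables can be recovered, by any method, from the exact values of these norms for $p=1,\ldots,N$, $N\geq2$. The optimal worst-case error has order $\min(n/N,n^2/N^2)$, and we find its exact asymptotics when $n$ and $N$ tend to infinity at arbitrary rates. The lower bound comes from two convex programs with identical norms. The same answer holds for linear programs ($n\geq4$), and when the data are the entire dual barrier functions of a program with $n+m$ variables and $m$ independent linear constraints. For deterministic methods that choose $k\geq2$ real exponents adaptively in $(0,N]$, the optimal error is asymptotic to $(n+k-\sqrt{k^2+2nk})/(2N)$ as $n\to\infty$.
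\end{abstract}

\keywords{convex optimization; Laplace approximation; Logarithmic Barrier Function; optimal recovery; weighted polynomials}
\subjclass{90C25 41A17 44A60}
\maketitle

\section{Introduction}

Let $\X\subseteq\R^n$ be a closed convex cone, let $f:\X\to\R$ be continuous and concave, and let $\omega:\X\to\R^m$ have continuous convex components. For $\y\in\R^m$ put $\Omega(\y):=\{\x\in\X:\omega(\x)\leq\y\}$, and consider the convex program
\begin{equation}\label{primal}
\mathbf{P}:\quad g(\y)\,:=\,\sup\,\{f(\x):\x\in\Omega(\y)\}.
\end{equation}
Lasserre and Zeron \cite{LZ} attach to $\mathbf{P}$ two sequences of functions, indexed by an integer $p$:
\begin{align}
\label{gp}\tilde g_p(\y)&:=\Vert\e^f\Vert^p_{L^p(\Omega(\y))}=\int_{\Omega(\y)}\e^{pf(\x)}\,d\x,\\
\label{phip}\phi_p(\lambda;\y)&:=\lambda'\y+\ln\Vert\e^{f-\lambda'\omega}\Vert_{L^p(\X)}-\sum_{j=1}^m\frac{\ln(p\lambda_j)}{p},\qquad\lambda>0.
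\end{align}
Under regularity and integrability assumptions, both $p^{-1}\ln\tilde g_p(\y)$ and $\inf_\lambda\phi_p(\lambda;\y)$ tend to $g(\y)$. They also show that $p\inf_\lambda\phi_p$ is the Cramer transform of $\tilde g_p$, and that for linear, conic and quadratic programs $\phi_p$ is, up to a constant, the Logarithmic Barrier Function (LBF) of the dual problem.

The convergence is slow. For $f(\x)=-\sum_ix_i$ on $\R^n_+$ the integral in (\ref{gp}) is $p^{-n}$, so the error is $n\ln p/p$. But this sequence is very regular, and one may hope that convexity always permits a much better extrapolation of its first $N$ terms.

To make the question precise, let $\cC_n$ be the class of pairs $(f,\Omega)$ in which $\Omega\subseteq\R^n$ is closed and convex with nonempty interior, and $f:\Omega\to\R$ is continuous and concave with bounded superlevel sets (equivalently, $\e^f$ is integrable). Write $g:=\max_\Omega f$ and $\tilde g_p:=\int_\Omega\e^{pf}$. The best accuracy that can be guaranteed from the first $N$ norms is
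\begin{equation}\label{minimax}
E(n,N)\,:=\,\inf_{\Psi:\R^N\to\R}\ \sup_{(f,\Omega)\in\cC_n}\big|\Psi(\tilde g_1,\ldots,\tilde g_N)-g\big|,
\end{equation}
where $\Psi$ is an arbitrary function. We also write $E_k(n,N)$ for the same quantity when the method may ask for $\tilde g_p$ at $k$ real exponents $p\in(0,N]$, each chosen deterministically in view of the previous answers.

Two kinds of estimates are known in related settings. The mean of $f$ under the density proportional to $\e^{Nf}$ is within $n/N$ of $g$; this is the basic bound of simulated annealing, see Kalai and Vempala \cite{KV} and de Klerk and Laurent \cite{dKL}. For a polynomial $f$ on a compact set, Lasserre \cite{Las} bounds the optimum by an extreme eigenvalue computed from the integrals of $f^j$, $j\leq N$. Laurent and Slot \cite{LS} prove that on convex bodies, among other sets, this bound has error $O(\ln^2N/N^2)$, with a constant that depends on the problem. They also give examples where its error is at least of order $N^{-2}$. Such examples concern one particular method. They do not bound (\ref{minimax}) from below, because a method may use concavity, which severely restricts the distribution of $f$. Moment problems with a restriction of this kind are studied by Eskenazis, Nayar and Tkocz \cite{ENT}, who describe the extremal log-concave densities with prescribed moments. We know of no earlier determination of the order of (\ref{minimax}).

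\smallskip
{\bf Contribution.} We find $E$ and $E_k$ up to absolute constants for all $n\geq3$, together with their exact asymptotics. Let $\delta:(0,\infty)\to(0,\infty)$ be the inverse of the decreasing function
\begin{equation}\label{tau}
\tau(\sigma)\,:=\,\frac2\pi\int_0^{\pi/2}\frac{d\theta}{\sigma-2\ln\cos\theta}
\,=\,\frac1\pi\int_0^\infty\frac{dv}{(\sigma+v)\sqrt{\e^v-1}}.
\end{equation}

$\bullet$ Theorem \ref{th-integer} states that $E(n,N)$ has order $\min(n/N,n^2/N^2)$ for $n\geq3$ and $N\geq2$, and that
\[E(n,N)\,\sim\,\tfrac12\,\delta(N/n)\qquad\mbox{as }\min(n,N)\to\infty.\]
The right-hand side behaves like $n/(2N)$ when $N\ll n$, and like $n^2/(2N^2)$ when $N\gg n$. So the rate of \cite{LZ} can be improved to $N^{-2}$ and no further, and the quadratic regime begins only when $N$ reaches the dimension. The optimum is attained asymptotically by a shifted version of Lasserre's eigenvalue bound. For $n\geq4$ the lower bound already holds for linear programs (Example \ref{ex-lp}).

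$\bullet$ Real exponents and adaptivity do not remove the obstruction. Theorem \ref{th-real} states that, uniformly in $k\geq2$ and $N>0$,
\[E_k(n,N)\,\sim\,\frac{n+k-\sqrt{k^2+2nk}}{2N}\qquad\mbox{as }n\to\infty.\]
In particular, $o(n)$ norms are asymptotically no more useful than two.

$\bullet$ Knowing the dual LBFs completely does not remove it either. For programs with $n+m$ variables and $m$ independent linear constraints, Theorem \ref{th-dual} shows that the functions $\phi_1,\ldots,\phi_N$ determine $g(\y)$, at strictly feasible $\y$, to the accuracy found in Theorem \ref{th-integer} and no better.

The main step is Proposition \ref{prop-pair}. We cut off the top of a fixed concave function, and then restore finitely many norms \emph{exactly} by a perturbation that keeps the function concave. The depth of the cut matches the error of the eigenvalue bound to first order. Our tools are classical: the restricted range inequalities of Mhaskar and Saff \cite{MS,ST}, the representation of an equilibrium measure as a mixture of arcsine laws \cite{BR}, Newman's inequality \cite{New}, and fast decreasing polynomials in the spirit of \cite{IT}. All the theorems concern exact data; see Remark \ref{rem-noise} for the effect of noise.

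\section{Main result}

The letters $c,C,C_1,\ldots$ denote positive absolute constants, and the constants implied by $O(\cdot)$ are absolute. We use the norm $\Vert\x\Vert:=2\max_i|x_i|$, whose unit ball has volume one. For a finite set $\Lambda\subset(0,\infty)$, let $\cE(\Lambda)$ be the real span of the functions $s\mapsto\e^{-ps}$, $p\in\Lambda$.

\subsection{Some preliminary results}

We first reduce the problem to one variable.

\begin{lemma}\label{lem-level}
{\rm(a)} Let $(f,\Omega)\in\cC_n$ and $V(s):=\vol\{\x\in\Omega:f(\x)\geq g-s\}$. Then $V(s)/s^n$ is positive and nonincreasing on $(0,\infty)$, and
\begin{equation}\label{layer}
\tilde g_p\,=\,p\,\e^{pg}\int_0^\infty\e^{-ps}\,V(s)\,ds,\qquad p>0.
\end{equation}
{\rm(b)} Let $d\geq0$, and let $\rho:[d,\infty)\to[0,\infty)$ be continuous, concave, increasing and unbounded. Put $f(\x):=-\min\{s\geq d:\rho(s)\geq\Vert\x\Vert\}$. Then $(f,\R^n)\in\cC_n$, $g=-d$, and $\tilde g_p=p\int_d^\infty\e^{-ps}\rho(s)^n\,ds$.
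\end{lemma}

\begin{proof}
(a) Positivity follows from the continuity of $f$. If $s<t$, the homothety of ratio $s/t$ centered at a maximizer maps $\{f\geq g-t\}$ into $\{f\geq g-s\}$. Hence $V(s)\geq(s/t)^nV(t)$. Formula (\ref{layer}) follows from Fubini's theorem.

(b) The epigraph of $-f$ is the convex set $\{(\x,s):s\geq d,\ \Vert\x\Vert\leq\rho(s)\}$, whose section at height $s$ has volume $\rho(s)^n$.
\end{proof}

Put $G(x):=\arccosh(2\e^x-1)$ for $x\geq0$, and $G(x):=0$ for $x<0$. For $x>0$ the derivative $G'(x)=(1-\e^{-x})^{-1/2}$ is decreasing, and lies between $\max(1,x^{-1/2})$ and $1+x^{-1/2}$. Therefore
\begin{equation}\label{Gbounds}
\max(x,\sqrt x)\,\leq\,G(x)\,\leq\,x+2\sqrt x,\qquad x\geq0.
\end{equation}

\begin{lemma}\label{lem-tau}
The function $\sigma\tau(\sigma)$ is increasing and tends to $1$ at infinity. The function $\sqrt\sigma\,\tau(\sigma)$ is decreasing and tends to $1$ at zero. Consequently, for $\sigma,t>0$ and $\mu\geq1$,
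\begin{gather}
\label{taubounds}c\min(\sigma^{-1},\sigma^{-1/2})\leq\tau(\sigma)\leq\min(\sigma^{-1},\sigma^{-1/2}),\qquad|\tau'(\sigma)|\leq\tau(\sigma)/\sigma,\\
\label{deltabounds}c\min(t^{-1},t^{-2})\leq\delta(t)\leq\min(t^{-1},t^{-2}),\qquad\mu\,\delta(t)\leq\delta(t/\mu)\leq\mu^2\delta(t).
\end{gather}
Moreover,
\begin{equation}\label{abel}
\int_s^\infty G'(\sigma-s)\,|\tau'(\sigma)|\,d\sigma\,=\,\frac1s,\qquad s>0.
\end{equation}
\end{lemma}

\begin{proof}
The first assertion is clear from the first integral in (\ref{tau}). The second follows by monotone convergence from
\[\sqrt\sigma\,\tau(\sigma)=\frac1\pi\int_0^\infty\sqrt{\frac{\sigma}{\e^{\sigma w}-1}}\ \frac{dw}{1+w}.\]
These two assertions give (\ref{taubounds}), and (\ref{deltabounds}) follows on putting $\sigma=\delta(t)$. Next,
\[|\tau'(\sigma)|=\frac1\pi\int_\sigma^\infty\frac{dw}{w^2\sqrt{\e^{w-\sigma}-1}},\]
and the substitution $u=\e^\sigma$ gives
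\[\int_s^w\frac{d\sigma}{\sqrt{(1-\e^{s-\sigma})(\e^{w-\sigma}-1)}}=\int_{\e^s}^{\e^w}\frac{du}{\sqrt{(u-\e^s)(\e^w-u)}}=\pi.\]
So the left-hand side of (\ref{abel}) equals $\int_s^\infty w^{-2}dw$.
\end{proof}

The next lemma shows that $s^\alpha q(s)$ cannot peak too close to the origin.

\begin{lemma}\label{lem-range}
Let $\alpha>0$. The identity
\begin{equation}\label{range}
\sup_{s>0}\,s^\alpha|q(s)|\,=\,\sup_{s\geq\sigma_*}\,s^\alpha|q(s)|\qquad\mbox{for all }q\in\cE(\Lambda)
\end{equation}
holds in each of the following cases:

{\rm(a)} $\Lambda=\{1,\ldots,N\}$ and $\sigma_*=\delta(N/\alpha)$;

{\rm(b)} $\Lambda\subset(0,N]$ has $k$ elements and $\sigma_*=(\alpha+k-\sqrt{k^2+2\alpha k})/N$.
\end{lemma}

\begin{proof}
(a) Write $q(s)=Q(\e^{-s})$, where $Q\neq0$ is a polynomial of degree at most $N$ with $Q(0)=0$. For $b>0$, the logarithmic potential of the arcsine law on $[0,b]$ is
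\[L_b(z):=\ln\frac b4+\arccosh\frac{|z|+|z-b|}{b},\qquad z\in\mathbb{C}.\]
It is continuous, harmonic off $[0,b]$, and satisfies
\[\ln(|z|/4)\leq L_b(|z|)\leq L_b(z)\leq\ln(|z|+b/2).\]
Hence
\[U(z):=\int_{\sigma_*}^\infty L_{\e^{-\sigma}}(z)\,|\tau'(\sigma)|\,d\sigma\]
is continuous on $\mathbb{C}\setminus\{0\}$ and harmonic off $I:=[0,\e^{-\sigma_*}]$. Also $U(z)\geq U(|z|)$, and $\alpha U(z)\geq N\ln(|z|/4)$ because $\alpha\tau(\sigma_*)=N$.

We have $L_{\e^{-\sigma}}(\e^{-s})=G(\sigma-s)-\sigma-\ln4$. So for $0<s_1<s_2$, by (\ref{abel}),
\[U(\e^{-s_1})-U(\e^{-s_2})=\int_{s_1}^{s_2}\int_{\max(s,\sigma_*)}^\infty G'(\sigma-s)\,|\tau'(\sigma)|\,d\sigma\,ds\leq\ln\frac{s_2}{s_1},\]
with equality if $s_1\geq\sigma_*$. Thus $U(\e^{-s})+\ln s$ equals a constant $U_0$ for $s\geq\sigma_*$, and is at most $U_0$ for $s<\sigma_*$.

The function $W:=\ln|Q|-\alpha(U-U_0)$ is subharmonic off $I$ and bounded above near infinity. It tends to $-\infty$ at the origin, since $W(z)\leq\ln|Q(z)|+\alpha\ln\ln(1/|z|)$ for small $z$. By the maximum principle, $W\leq\sup_IW$. Finally $W(\e^{-s})\geq\ln(s^\alpha|q(s)|)$, with equality for $s\geq\sigma_*$. This proves (\ref{range}).

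(b) After rescaling $s$ we may assume $N=1$. Put
\[x_\pm:=\alpha+k\pm\sqrt{k^2+2\alpha k},\qquad I:=[x_-,x_+],\qquad w(s):=s^\alpha\e^{-s}.\]
We first recall the proof of the classical inequality for Laguerre weights (see \cite{ST}): if $Q$ is a polynomial of degree at most $k$, then
\begin{equation}\label{laguerre}
w(s)\,|Q(s)|\,\leq\,\max_I\,w|Q|,\qquad0<s<x_-.
\end{equation}
Let $H(z):=\mathrm{Re}\int_{x_-}^z\zeta^{-1}\sqrt{(\zeta-x_-)(\zeta-x_+)}\,d\zeta$, where the root is holomorphic off $I$ and asymptotic to $\zeta$ at infinity. The root equals $-\alpha$ at zero, and $\zeta-(\alpha+k)+o(1)$ at infinity. So both residues are real, and $H$ is a well-defined harmonic function off $I\cup\{0\}$. It vanishes on $I$ and is positive on $(0,x_-)$. The subharmonic function $\ln|Q(z)|+\alpha\ln|z|-\mathrm{Re}\,z+H(z)$ is bounded above near $0$ and $\infty$, and the maximum principle gives (\ref{laguerre}).

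By Chebyshev's alternation theorem there is a polynomial $Q$ of degree $k-1$ with $\max_Iw|Q|=1$, such that $wQ$ takes the values $\pm1$ alternately at points $t_1<\cdots<t_k$ of $I$. Let $l_1,\ldots,l_k$ be the Lagrange polynomials of these nodes, and fix $s\in(0,x_-)$. The numbers $l_j(s)$ alternate in sign, so (\ref{laguerre}) reads
\begin{equation}\label{lagrange}
w(s)\sum_{j=1}^k\frac{|l_j(s)|}{w(t_j)}\,\leq\,1.
\end{equation}

To pass to $\Lambda=\{p_1,\ldots,p_k\}$ we use the formula of Harish-Chandra, Itzykson and Zuber \cite{HC,IZ}:
\[\det\big(\e^{-p_it_j}\big)=c_k\prod_{i<j}(p_j-p_i)(t_j-t_i)\int_{\mathrm{U}(k)}\exp\Big(-\sum_jt_j\,b_j(u)\Big)\,du.\]
Here $c_k\neq0$ depends only on $k$, $du$ is Haar measure on the unitary group, and $b_j(u):=\sum_ip_i|u_{ij}|^2\leq1$. In particular the determinant is not zero. By Cramer's rule, every $q\in\cE(\Lambda)$ satisfies $q(s)=\sum_jq(t_j)\,\tilde l_j(s)$, where $\tilde l_j(s)$ is the determinant with $t_j$ replaced by $s$, divided by the original one. Since $s<t_j$ and $b_j\leq1$, the formula gives $|\tilde l_j(s)|\leq\e^{t_j-s}|l_j(s)|$. With (\ref{lagrange}) we obtain $s^\alpha|q(s)|\leq\max_jt_j^\alpha|q(t_j)|$.
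\end{proof}

We shall also use Newman's inequality \cite{New}, which in exponential form states that
\begin{equation}\label{newman}
\sup_{s\geq s_0}|q'(s)|\,\leq\,11\Big(\sum_{p\in\Lambda}p\Big)\sup_{s\geq s_0}|q(s)|,\qquad q\in\cE(\Lambda),\ s_0\in\R.
\end{equation}

\subsection{Two convex programs with the same norms}

Let $n\geq3$ and $a:=n-\frac12$. Our reference objective is
\[f_0(\x)\,:=\,-\Vert\x\Vert^{n/a},\qquad\x\in\R^n.\]
It has maximum $0$, and corresponds to $\rho_0(s):=s^{a/n}$ in Lemma \ref{lem-level}(b). We take $a$ slightly below $n$ so that $\rho_0$ is strictly concave and can be perturbed.

\begin{prop}\label{prop-pair}
There is an absolute constant $c_0\in(0,1)$ with the following property. Let $n\geq3$ and $0<\alpha\leq n-\frac52$. Let $\Lambda\subset(0,\infty)$ be finite with sum $S>0$, and suppose that (\ref{range}) holds for some $\sigma_*\in(0,n^2/S]$. Put
\[d\,:=\,\sigma_*\,(c_0n^{-6})^{1/(n-\alpha)}.\]
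Then there is $(f_1,\R^n)\in\cC_n$ with $\max f_1=-d$ and
\[\Vert\e^{f_1}\Vert_{L^p(\R^n)}=\Vert\e^{f_0}\Vert_{L^p(\R^n)}\qquad\mbox{for all }p\in\Lambda.\]
\end{prop}

\begin{proof}
Let $\mathcal{B}$ be the convex set of smooth functions $h$, with compact support in $(d,\infty)$, such that $|s^jh^{(j)}(s)|\leq\frac1{20}$ for $j=0,1,2$. For $h\in\mathcal{B}$ put
\[\rho_h(s):=\big(s^a(1+h(s))\big)^{1/n},\qquad s\geq d.\]
The function $L:=n\ln\rho_h$ satisfies $|sL'-a|\leq\frac1{19}$ and $s^2L''\leq-a+\frac1{19}$. Hence $\rho_h$ is increasing, and
\[ns^2\,\frac{\rho_h''}{\rho_h}=s^2L''+\frac{(sL')^2}{n}\leq-\frac{a(n-a)}n+\frac4{19}\leq-\frac5{12}+\frac4{19}<0.\]
So Lemma \ref{lem-level}(b) applies to $\rho_h$, and it suffices to find $h\in\mathcal{B}$ with $\mathcal{M}h=\mathbf{b}$, where
\[\mathcal{M}h:=\Big(\int_d^\infty\e^{-ps}s^ah(s)\,ds\Big)_{p\in\Lambda},\qquad\mathbf{b}:=\Big(\int_0^d\e^{-ps}s^a\,ds\Big)_{p\in\Lambda}.\]
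We prove the stronger statement
\begin{equation}\label{interior}
\mathbf{b}\in\inte\mathcal{M}(\mathcal{B}).
\end{equation}
By the separation theorem, it is enough to find for each nonzero $q\in\cE(\Lambda)$ some $h\in\mathcal{B}$ such that
\begin{equation}\label{goal}
\int_d^\infty q(s)\,s^ah(s)\,ds\,>\,\int_0^dq(s)\,s^a\,ds.
\end{equation}

Let $\beta:=a-2=n-\frac52$. Normalize $q$ so that $\max_{s\geq\sigma_*}s^\beta|q(s)|=1$, and let $s_0\geq\sigma_*>d$ attain this maximum. Since $\alpha\leq\beta$, (\ref{range}) gives
\begin{equation}\label{qsmall}
|q(s)|\,\leq\,\sigma_*^{\alpha-\beta}\,s^{-\alpha},\qquad s>0.
\end{equation}
Therefore
\begin{equation}\label{top}
\int_0^d|q(s)|\,s^a\,ds\,\leq\,\frac{\sigma_*^3\,(d/\sigma_*)^{a+1-\alpha}}{a+1-\alpha}\,<\,\sigma_*^3\,(d/\sigma_*)^{n-\alpha}\,=\,c_0n^{-6}\sigma_*^3.
\end{equation}

By (\ref{qsmall}), $s_0$ maximizes $s^\beta|q(s)|$ on all of $(0,\infty)$, so $|q'(s_0)|=\beta|q(s_0)|/s_0$. Also $|q|\leq|q(s_0)|$ on $[s_0,\infty)$, so (\ref{newman}) gives $|q'|\leq11S|q(s_0)|$ there. Put $\ell:=1/(22S)$. As $\beta\geq\frac12$, we conclude that $s_0\geq\ell$, and that on $[s_0,s_0+\ell]$ the function $q$ has constant sign and $|q|\geq\frac12s_0^{-\beta}$.

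Fix once and for all a nonzero smooth $\chi\geq0$, supported in $(0,1)$, with $|\chi^{(j)}|\leq\frac1{80}$ for $j=0,1,2$. Define $c_0:=\frac12\,22^{-3}\int\chi$ and
\[h(s):=\mathrm{sign}(q(s_0))\,\Big(\frac\ell{s_0}\Big)^2\chi\Big(\frac{s-s_0}{\ell}\Big).\]
Since $\ell\leq s_0$, and $s\leq2s_0$ on the support of $h$, we have $h\in\mathcal{B}$. Using $a-\beta=2$ and $\ell\geq\sigma_*/(22n^2)$, we get
\[\int_d^\infty q(s)\,s^ah(s)\,ds\,\geq\,\tfrac12\,s_0^{a-\beta-2}\,\ell^3\int\chi\,\geq\,c_0n^{-6}\sigma_*^3.\]
Together with (\ref{top}), this proves (\ref{goal}).
\end{proof}

We shall always apply Proposition \ref{prop-pair} with
\begin{equation}\label{choice}
\alpha:=\frac{n-5/2}{1+\eta_n},\qquad\eta_n:=\sqrt{\frac{\ln n}{n}}.
\end{equation}
Then $n-\alpha\geq n\eta_n/2$, and so for every $n\geq3$,
\begin{equation}\label{loss}
d\,\geq\,\e^{-C\eta_n}\sigma_*,\qquad\alpha\,\geq\,\e^{-C\eta_n}n.
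\end{equation}

\subsection{An explicit estimate of the value}

The following estimate is the largest node of a Gaussian quadrature, as in \cite{Las}. Fix $p_0,\xi>0$ and an integer $r\geq1$. Put $m_j:=\tilde g_{p_0+j\xi}/(p_0+j\xi)$ for $0\leq j<2r$, and form the Hankel matrices $\mathbf{H}_0:=(m_{i+j})$ and $\mathbf{H}_1:=(m_{i+j+1})$, $0\leq i,j<r$. Define
\begin{equation}\label{hankel}
\hat g\,:=\,\frac1\xi\,\ln\,\max_{\mathbf{v}\neq0}\frac{\mathbf{v}'\mathbf{H}_1\mathbf{v}}{\mathbf{v}'\mathbf{H}_0\mathbf{v}}.
\end{equation}

\begin{prop}\label{prop-hankel}
For a nonzero real polynomial $R$ put $q_R(s):=\e^{-p_0s}R(\e^{-\xi s})^2$. Then for every $(f,\Omega)\in\cC_n$,
\begin{equation}\label{gamma}
0\,\leq\,g-\hat g\,\leq\,\gamma\,:=\,\inf_{\deg R<r}\ \frac{\int_0^\infty q_R(s)\,s^{n+1}\,ds}{\int_0^\infty q_R(s)\,s^n\,ds}.
\end{equation}
In particular $\hat g+\gamma/2$, which uses $2r$ norms, has error at most $\gamma/2$.
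\end{prop}

\begin{proof}
By (\ref{layer}),
\[\e^{\xi(\hat g-g)}=\max_{\deg R<r}\frac{\int_0^\infty\e^{-\xi s}q_R(s)V(s)\,ds}{\int_0^\infty q_R(s)V(s)\,ds}\leq1.\]
Fix $R$, and let $\mathbb{E}$ be the expectation for the density proportional to $q_R(s)s^n$ on $(0,\infty)$. The functions $\e^{-\xi s}$ and $V(s)/s^n$ are both nonincreasing, so their covariance is nonnegative. The quotient above is therefore at least $\mathbb{E}\,\e^{-\xi s}\geq\e^{-\xi\,\mathbb{E}s}$.
\end{proof}

\subsection{Optimal accuracy for the primal}

\begin{theorem}\label{th-integer}
For all integers $n\geq3$ and $N\geq2$,
\begin{equation}\label{main1}
\e^{-C\sqrt{(\ln n)/n}}\ \leq\ \frac{2\,E(n,N)}{\delta(N/n)}\ \leq\ 1+\frac{C}{\min(n,N)^{1/6}}.
\end{equation}
In particular, $E(n,N)$ lies between two absolute constant multiples of $\min(n/N,n^2/N^2)$.
\end{theorem}

\begin{proof}
{\it Lower bound.} Take $\Lambda=\{1,\ldots,N\}$, $\alpha$ as in (\ref{choice}), and $\sigma_*=\delta(N/\alpha)$. Then $S\leq N^2$, and $\sigma_*\leq\alpha^2/N^2$ by (\ref{deltabounds}). So Lemma \ref{lem-range}(a) and Proposition \ref{prop-pair} give two programs with the same data whose values differ by $d$. Any method errs by at least $d/2$ on one of them. By (\ref{loss}) and (\ref{deltabounds}), $d\geq\e^{-C\eta_n}\delta(N/n)$.

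{\it Upper bound.} Let $\gamma(n,N)$ be the number in (\ref{gamma}) for $p_0=\xi=1$ and $r=\lfloor N/2\rfloor$. Since $2E(n,N)\leq\gamma(n,N)$, it suffices to prove
\begin{equation}\label{gammabound}
\gamma(n,N)\,\leq\,(1+CM^{-1/6})\,\delta(N/n),\qquad M:=\min(n,N).
\end{equation}
Suppose first that $M\geq M_0$, a large absolute integer, and put $\epsilon:=M^{-1/3}$. Let $\beta\in[n/2,n]$ and $\sigma_0>0$ be parameters, to be fixed below. Put $\sigma_j:=(1+\epsilon)^j\sigma_0$, and let $J\geq0$ be the least index with $\sigma_J\geq\epsilon^2\beta$. Define
\[\kappa_j:=\beta\big(\tau(\sigma_j)-\tau(\sigma_{j+1})\big),\qquad k_j:=\lceil\kappa_j\rceil,\qquad K:=\lceil\epsilon^{-2}\rceil,\]
\[R(u):=u^K\prod_{0\leq j<J}T_{k_j}(2\e^{\sigma_j}u-1),\]
where $T_k$ is the Chebyshev polynomial of degree $k$.

We first bound the degree of $R$. As $\sqrt\sigma\,\tau(\sigma)$ decreases,
\begin{equation}\label{kappa}
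\kappa_j\,\geq\,\epsilon\beta\,\tau(\sigma_j)/4.
\end{equation}
Note that $\epsilon^2\beta\geq1/(2\epsilon)\geq1$. So for $j<J$, (\ref{taubounds}) gives $\tau(\sigma_j)\geq c/(\epsilon^2\beta)$, whence $\kappa_j\geq c/\epsilon$ and $k_j\leq(1+O(\epsilon))\kappa_j$. Since $K\leq2\epsilon N$,
\begin{equation}\label{degree}
\deg R\,\leq\,2\epsilon N+(1+O(\epsilon))\,\beta\,\tau(\sigma_0).
\end{equation}

Next we bound the decay of $R(\e^{-s})$. The function
\[\bar R(s):=\e^{-Ks}\prod_{0\leq j<J}\cosh\big(k_jG(\sigma_j-s)\big)\]
is continuous, piecewise smooth and decreasing. We have $|R(\e^{-s})|\leq\bar R(s)$, with equality for $s\leq\sigma_0$. Let $s>\sigma_0$ be different from all the $\sigma_j$. Then
\begin{equation}\label{logder}
-(\ln\bar R)'(s)=K+\sum_{j<J,\ \sigma_j>s}k_j\,G'(\sigma_j-s)\tanh\big(k_jG(\sigma_j-s)\big).
\end{equation}
We compare this sum with the measure $\nu(d\sigma):=\beta G'(\sigma-s)|\tau'(\sigma)|\,d\sigma$ on $(s,\infty)$, whose total mass is $\beta/s$ by (\ref{abel}).
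\begin{itemize}
\item Let $j<J$ and $\sigma_j\geq(1+\epsilon)s$. Then $\sigma_j-s\geq\epsilon\sigma_j/2$. By (\ref{Gbounds}), (\ref{taubounds}) and (\ref{kappa}), $k_jG(\sigma_j-s)\geq c\epsilon^2\beta\geq c/(2\epsilon)$, so the hyperbolic tangent is $1-O(\epsilon)$. As $G'$ decreases, the $j$-th term of (\ref{logder}) is at least $(1-O(\epsilon))\,\nu([\sigma_j,\sigma_{j+1}])$. These intervals cover $[(1+\epsilon)^2s,\sigma_J)$.
\item With $t:=\max(s,\sigma_J)$, the monotonicity of $G'$ and (\ref{abel}) give $\nu((t,\infty))\leq\beta/t\leq K$.
\item By (\ref{Gbounds}) and (\ref{taubounds}), $\nu((s,(1+\epsilon)^2s))\leq\beta\,\tau(s)\,G(3\epsilon s)/s=O(\sqrt\epsilon)\,\beta/s$.
\end{itemize}
Hence $-(\ln\bar R)'(s)\geq(1-C_1\sqrt\epsilon)\,\beta/s$.

Now fix the parameters by
\[2(1-C_1\sqrt\epsilon)\,\beta=B:=n+2+n\sqrt\epsilon,\qquad\tau(\sigma_0)=(1-C_2\sqrt\epsilon)\,N/n.\]
If first $C_2$ and then $M_0$ are chosen large enough, then $\beta\in[n/2,n]$, and (\ref{degree}) gives $2\deg R+2\leq N$. So $R$ is admissible in (\ref{gamma}). We have shown that $q_R\geq q_R(\sigma_0)>0$ on $(0,\sigma_0]$, and that $q_R(s)\leq q_R(\sigma_0)(\sigma_0/s)^B$ for $s\geq\sigma_0$. Therefore
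\[\gamma(n,N)-\sigma_0\,\leq\,\frac{\int_{\sigma_0}^\infty(s-\sigma_0)\,q_R(s)\,s^n\,ds}{\int_0^{\sigma_0}q_R(s)\,s^n\,ds}\,\leq\,\frac{(n+1)\,\sigma_0}{(B-n-2)^2}\,\leq\,2\epsilon^2\sigma_0.\]
By (\ref{deltabounds}), $\sigma_0\leq(1+O(\sqrt\epsilon))\,\delta(N/n)$. This proves (\ref{gammabound}) when $M\geq M_0$.

If $N<M_0$, the choice $R=1$ gives $\gamma(n,N)\leq n+1$, while $\delta(N/n)\geq n\,\delta(M_0)$. If $n<M_0\leq N$, note that the quotient in (\ref{gamma}) increases with $n$, by the Cauchy--Schwarz inequality. Thus
\[\gamma(n,N)\leq\gamma(M_0,N)\leq C\delta(N/M_0)\leq CM_0^2\,\delta(N/n).\]
In both cases (\ref{gammabound}) holds after enlarging $C$. The last assertion of the theorem follows from (\ref{deltabounds}).
\end{proof}

\begin{rem}
A method that never overestimates $g$ must return at most $-d$ on the data of $f_0$. Hence, as $\min(n,N)\to\infty$, the estimate (\ref{hankel}) has asymptotically the smallest worst-case error among all valid lower bounds computed from $\tilde g_1,\ldots,\tilde g_N$.
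\end{rem}

The function $f_0$ does not depend on $\Lambda$. This is what allows us to treat adaptive methods.

\begin{theorem}\label{th-real}
For all integers $n\geq3$ and $k\geq2$, and every real $N>0$,
\begin{equation}\label{main2}
\e^{-C\sqrt{(\ln n)/n}}\ \leq\ \frac{2N\,E_k(n,N)}{n+k-\sqrt{k^2+2nk}}\ \leq\ 1+\frac{C}{n^{1/4}}.
\end{equation}
\end{theorem}

\begin{proof}
Put $D(t):=\sqrt{n+t}-\sqrt t=n/(\sqrt{n+t}+\sqrt t)$, so that the denominator in (\ref{main2}) is $D(k/2)^2$.

{\it Lower bound.} Run a given method on $(f_0,\R^n)$, and let $\Lambda\subset(0,N]$ be a set of $k$ elements containing the exponents it asks for. With $\alpha$ as in (\ref{choice}), Lemma \ref{lem-range}(b) gives (\ref{range}) for
\[\sigma_*=\frac{\alpha^2}{N(\alpha+k+\sqrt{k^2+2\alpha k})}\,\geq\,\Big(\frac\alpha n\Big)^2\,\frac{D(k/2)^2}{N}.\]
Since $S\leq kN$, we have $\sigma_*\leq n^2/S$. Let $f_1$ be given by Proposition \ref{prop-pair}. On $f_1$ the method asks the same questions and receives the same answers as on $f_0$. So it errs by at least $d/2$ on one of them, and (\ref{loss}) gives the bound.

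{\it Upper bound.} Apply Proposition \ref{prop-hankel} with $r=\lfloor k/2\rfloor$ and $p_0=N-(2r-1)\xi$. Take $R(u)=Q(N(1-u)/\xi)$ for a fixed polynomial $Q$, and let $\xi\to0$. By dominated convergence,
\[2N\,E_k(n,N)\,\leq\,x_*:=\min_{\deg Q<r}\frac{\int_0^\infty Q(t)^2\,t^{n+1}\e^{-t}\,dt}{\int_0^\infty Q(t)^2\,t^n\e^{-t}\,dt}.\]
The number $x_*$ is the smallest zero of the Laguerre polynomial $L_r^{(n)}$. Finer estimates of this zero are known \cite{Kra}, but the following argument is enough here.

In the orthonormal Laguerre basis, multiplication by $t$ has diagonal entries $2j+n+1$ and off-diagonal entries $-\sqrt{(j+1)(n+j+1)}$. Hence $x_*$ is the minimum of
\[\sum_{j=0}^{r-1}\Big(\sqrt{n+j+1}\,v_j-\sqrt{j+1}\,v_{j+1}\Big)^2=\sum_{j=0}^{r-1}\Big(D(j+1)\,v_j+\sqrt{j+1}\,(v_j-v_{j+1})\Big)^2\]
over unit vectors $(v_0,\ldots,v_{r-1})$, with $v_r:=0$. Put $\epsilon:=\frac12n^{-1/4}$ and $L:=\lceil\epsilon r\rceil$. Take $v_j$ proportional to $\sin\frac{\pi(r-j)}{L+1}$ for $j\geq r-L$, and zero otherwise. Then $\sum_j(v_j-v_{j+1})^2\leq\pi^2/(L+1)^2$, and $j+1\geq(1-\epsilon)r$ whenever $v_j\neq0$. By the triangle inequality,
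\[\sqrt{x_*}\,\leq\,D((1-\epsilon)r)+\frac{\pi\sqrt r}{L+1}\,\leq\,\frac{D(r)}{\sqrt{1-\epsilon}}+\frac{\pi}{\epsilon\sqrt r}.\]
Since $\sqrt r\,D(r)\geq\sqrt n/3$, the right-hand side is $(1+O(n^{-1/4}))D(r)$. Finally $D(r)\leq(1+O(n^{-1/2}))D(k/2)$.
\end{proof}

\begin{ex}[Linear Programming]\label{ex-lp}
For $n\geq4$, (\ref{main1}) remains true if $\cC_n$ is replaced by its subclass of linear programs. Only the lower bound needs a proof. In view of (\ref{deltabounds}), it suffices to realize the gap $d$ obtained above in dimension $n\geq3$ by two linear programs in $n+1$ variables.

By (\ref{interior}) there are a simplex $\Sigma\subset\R^N$ with $\mathbf{b}\in\inte\Sigma$, and an affine map $\mathbf{v}\mapsto h_{\mathbf{v}}$ from $\Sigma$ to $\mathcal{B}$ with $\mathcal{M}h_{\mathbf{v}}=\mathbf{v}$. Thus
\[\Big(\int_d^\infty\e^{-ps}\rho_{h_{\mathbf{v}}}^n\,ds-\int_0^\infty\e^{-ps}\rho_0^n\,ds\Big)_{p\leq N}=\mathbf{v}-\mathbf{b}.\]
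Replace $\rho_0$ and $\rho_{h_{\mathbf{v}}}$ by their piecewise linear interpolants of mesh $1/i$ on $[0,i]$ and $[d,d+i]$ respectively, extended by constants to the right. The interpolants are concave and nondecreasing. The left-hand side changes by a continuous function $\mathbf{e}_i(\mathbf{v})$. This function tends to zero uniformly on $\Sigma$ as $i\to\infty$, because the $\rho_{h_{\mathbf{v}}}$ are equicontinuous on compact sets and $\rho_{h_{\mathbf{v}}}^n\leq2s^a$. For large $i$, Brouwer's theorem gives $\mathbf{v}\in\Sigma$ with $\mathbf{v}=\mathbf{b}-\mathbf{e}_i(\mathbf{v})$. For this $\mathbf{v}$ the two interpolants have the same $N$ integrals.

If $\rho$ is either interpolant, with domain $[d',\infty)$, then
\[\max\,\{-s\,:\,(\x,s)\in\R^{n+1},\ s\geq d',\ \Vert\x\Vert\leq\rho(s)\}\]
is a linear program with value $-d'$ and $\tilde g_p=\int_{d'}^\infty\e^{-ps}\rho^n\,ds$. So the two programs have the same first $N$ norms, and values $0$ and $-d$.
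\end{ex}

\begin{rem}\label{rem-noise}
An error well below $n/(2N)$ requires very precise data. Let $0<\theta<1$, and consider the objectives $-\Vert\x\Vert$ and $-\max(\Vert\x\Vert,\theta n/N)$ on $\R^n$. Their maxima differ by $\theta n/N$. For every real $p\in(0,N]$, the relative difference between their integrals $\tilde g_p$ is
\[\frac1{n!}\int_0^{\theta np/N}t^n\e^{-t}\,dt\,\leq\,(\theta\e^{1-\theta})^n,\]
by Chernoff's bound. So an error below $\theta n/(2N)$ can be guaranteed only if the relative error of the data is exponentially small in $n$.
\end{rem}

\subsection{Optimal accuracy for the dual}

The function $\phi_p$ in (\ref{phip}) contains infinitely many norms, one for each $\lambda$. We show that for linear constraints this additional information only lowers the dimension by $m$.

Call a program (\ref{primal}) in $n+m$ variables {\it regular} if $\X$ has nonempty interior, $\omega$ is a linear map $\A$ of rank $m$, and $\phi_1$ is finite for all $\lambda$ in some nonempty open subset of $(0,\infty)^m$. Call $\y$ {\it strictly feasible} if $\y\in\A(\inte\X)+\R^m_+$.

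\begin{theorem}\label{th-dual}
Let $n\geq3$, $m\geq1$ and $N\geq2$.

{\rm(a)} If two regular programs in $n+m$ variables have the same functions $\phi_1,\ldots,\phi_N$, then they have the same strictly feasible points $\y$, and at these points their values differ by at most $(1+C\min(n,N)^{-1/6})\,\delta(N/n)$.

{\rm(b)} There are two regular programs in $n+m$ variables with the same functions $\phi_p$ and $\tilde g_p$, and hence the same Cramer transforms, for $p=1,\ldots,N$, whose values differ by at least $\e^{-C\sqrt{(\ln n)/n}}\,\delta(N/n)$ at every strictly feasible $\y$.
\end{theorem}

\begin{proof}
(a) For each program choose linear coordinates $(\x,\z)\in\R^n\times\R^m$, with Jacobian one, in which $\omega(\x,\z)=\z$. Let $\X_\z$ be the fiber of $\X$ over $\z$, and put $Z_p(\z):=\int_{\X_\z}\e^{pf(\x,\z)}d\x$. By (\ref{phip}),
\begin{equation}\label{fiber}
\e^{p\phi_p(\lambda;\y)-p\lambda'\y}\prod_{j=1}^m(p\lambda_j)\,=\,\int_{\R^m}\e^{-p\lambda'\z}Z_p(\z)\,d\z.
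\end{equation}
If $\phi_1$ is finite at $\lambda$, then $(f-\lambda'\z,\X)\in\cC_{n+m}$. So every $\phi_p$ is finite at $\lambda$, and $(f(\cdot,\z),\X_\z)\in\cC_n$ for every $\z$ in $\mathcal{O}:=\A(\inte\X)=\inte\A(\X)$.

By Pr\'ekopa's theorem on marginals \cite{Pre}, $Z_p$ is log-concave. It is positive and finite on $\mathcal{O}$, hence continuous there, and it vanishes almost everywhere outside $\mathcal{O}$. By (\ref{fiber}) and the uniqueness theorem for Laplace transforms, the two programs have the same set $\mathcal{O}$, and the same functions $Z_1,\ldots,Z_N$ on it. Proposition \ref{prop-hankel} then shows that their fiber maxima $v(\z):=\max_{\X_\z}f(\cdot,\z)$ differ by at most $\gamma(n,N)$ on $\mathcal{O}$.

If $\y$ is strictly feasible, every feasible point is a limit of feasible points of $\inte\X$. Hence $g(\y)=\sup\{v(\z):\z\in\mathcal{O},\ \z\leq\y\}$, which is finite because $f-\lambda'\z$ is bounded above for some $\lambda>0$. The claim follows from (\ref{gammabound}).

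(b) Take $\X=\R^n\times\R^m_+$ and $\omega(\x,\z)=\z$, with the objectives $f_0(\x)$ and $f_1(\x)$ from the proof of Theorem \ref{th-integer}. Both programs are regular. For $p=1,\ldots,N$ they have the same $Z_p$, and therefore the same $\phi_p$ and $\tilde g_p$. At every $\y\geq0$ their values are $0$ and $-d$.
\end{proof}

\end{document}
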